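# When Equal Sample Sizes Maximize the Probability That the Logistic Regression Estimator Exists

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Samples are drawn separately from two $k$-variate normal populations with a common covariance matrix and Mahalanobis distance $\Delta>0$. The logistic regression estimator exists only when no hyperplane separates the samples. We ask how $n$ observations should be divided to make existence most likely. If $\Delta\le 1$ and $n\ge 2k+4\lceil\sqrt k\rceil$, every step toward equal sample sizes strictly increases the exact probability of existence. For arbitrary $\Delta$ the same is true above an explicit bound on $n$. This bound is at most an absolute constant times the smallest size at which some design attains probability $1/2$. A restriction is necessary: with $n=k+2$ and $\Delta$ of order $\sqrt n$, any proportion in $(0,1/2)$ can be the limit of the optimal allocations.

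KEY WORDS: Balanced design; Complete separation; Logistic regression; Stratified sampling.

## 1 INTRODUCTION

Let $X$ have the $k$-variate normal distribution $N(\mu_i,\Sigma)$ in population $H_i$, $i=0,1$, and put $\Delta^2=(\mu_1-\mu_0)'\Sigma^{-1}(\mu_1-\mu_0)$. Throughout, $\Delta>0$. A stratified design takes $n_i$ independent observations from $H_i$, with $n=n_0+n_1$ fixed. A logistic regression with an intercept is then fitted by maximum likelihood.

Anderson (1972) conjectured that balanced designs give better estimates than unbalanced ones. Kao and McCabe (1990) studied this question through the leading term of the expected error regret as $n\to\infty$, and recommended $n_0=n_1$.

In a finite sample there may be no estimate at all. Apart from an event of probability zero, the likelihood has a finite maximizer exactly when the convex hulls of the two samples intersect (Silvapulle 1981; Albert and Anderson 1984). Write $P(n_1,n_0)$ for the probability of this event. For this criterion, a strong form of Anderson's conjecture is

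$$P(n_1,n_0)<P(n_1+1,n_0-1)\quad\text{whenever } n_0+n_1=n,\ \ 0\le n_1\le n_0-2. \tag{1.1}$$

Since $P$ is symmetric, (1.1) implies that the optimal designs are exactly those with $|n_1-n_0|\le1$.

Cover (1965) found the probability of separation when the labels are fair coin tosses. Its phase transition in high dimensions was located by Candès and Sur (2020), and for normal mixtures by Deng, Kammoun and Thrampoulidis (2022). Chardon, Lerasle and Mourtada (2024) give finite-sample bounds. These results do not order neighboring designs. Kuchelmeister (2024) gives exact formulas with a signal or with an intercept, but not with both. The closest work concerns identical populations. For $\Delta=0$ and $n\ge k+2$, White (2025) conjectured (1.1), and Chan et al. (2025) established unimodality when $n=k+2$.

We treat distinct populations, for which (1.1) turns out not to hold in all cases. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define

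$$h=\Delta/2,\qquad B=1+\frac{h\Phi(h)}{\varphi(h)},\qquad k^*=k+2\lceil\sqrt k\rceil .$$

Theorem 3.1 proves (1.1) for every $\Delta$ when $n\ge\lceil 3B\rceil k^*$, and for $\Delta\le1$ when $n\ge 2k^*$. Theorem 3.2 shows that a sample size of order $Bk$ is needed before existence becomes likely under any design. Theorem 3.3 shows that balance can be far from optimal when $n=k+2$ and $\Delta$ is large.

## 2 PRELIMINARY THEOREMS

By affine invariance we may take $\Sigma=I$ and $\mu_1=-\mu_0=he_1$, where $e_1$ is the first coordinate vector. Represent an observation $X$ from $H_1$ by $(\sigma,V)=(1,X)$, and one from $H_0$ by $(\sigma,V)=(-1,-X)$. All the $V$'s are independent $N(he_1,I)$. The convex hulls intersect exactly when the origin is a convex combination of the points $(\sigma,V)$.

Fix $n\ge k+2$ and $0\le n_1\le n_0-2$, and put

$$D=n_0-n_1-1\ge 1,\qquad N=n-k-1,\qquad K=k+1 .$$

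Let $b_j(v)=\binom{j}{(j+v)/2}$ for $v=-j,-j+2,\ldots,j$, and $b_j(v)=0$ otherwise. For a unit vector $u\in\mathbb R^k$ and $\alpha>0$, put

$$m=hu_1,\qquad \omega^2=h^2-m^2,\qquad \ell=\frac12\log\frac{\Phi(m+\alpha)}{\Phi(m-\alpha)},$$

$$A=e^{-Km^2/2}\{\Phi(m+\alpha)\Phi(m-\alpha)\}^{N/2}.$$

For $U=-k,-k+2,\ldots,k$, fix signs $\sigma_1,\ldots,\sigma_k$ with sum $U$. Let $E_U$ denote expectation when $\lambda=(\lambda_0,\ldots,\lambda_k)$ is uniform on the simplex $\lambda_l\geq 0$, $\sum\lambda_l=1$. Define

$$t=-\frac1{\lambda_0}\sum_{l=1}^k\sigma_l\lambda_l,\qquad \nu=\frac{(\sum\lambda_l)^2}{|\lambda|^2}\in[1,K],\qquad s(U,t)=\frac{(U+t)^2}{k+t^2},$$

$$F_s(\nu)=\nu^{K/2}e^{-\omega^2\nu/2}\Big\{1+\frac{\omega^2(K-\nu-s)_+}{k-1}\Big\},$$

$$W=(k+t^2)\,e^{-t^2\alpha^2/2}\,F_{s(U,t)}(\nu)\,1\{|t|<1\}.$$

When $k=1$, the factor in braces in $F_s$ is read as 1. Finally, let

$$x=\ell D,\qquad y=\ell U+m\alpha(U+t),\qquad Z_\pm=\sum_U b_k(U)\,b_N(D+U)\,E_U\big[We^{\pm(x+y)}\big].$$

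Both $Z_+$ and $Z_-$ are positive. The first theorem gives the exact effect of transferring one observation.

**Theorem 2.1.** There is a constant $C=C(k,n_0,n_1)>0$ such that

$$P(n_1+1,n_0-1)-P(n_1,n_0)=C\int_0^\infty \alpha e^{-k\alpha^2/2}\int_{|u|=1}A\,(Z_+-Z_-)\,du\,d\alpha . \tag{2.1}$$

**Proof.** We count facets, as is customary for random polytopes (Schneider and Weil 2008). The two designs share $n_1$ points with $\sigma=1$ and $n_0-1$ points with $\sigma=-1$. Let $\mathcal K$ be the cone that these generate, and write the remaining point as $(t,V_0)$. For $t=\pm1$, the estimator exists exactly when $-(t,V_0)\in\mathcal K$, up to a null event.

Let $t$ increase from $-1$ to $1$. Almost surely, the point $-(t,V_0)$ meets the boundary of $\mathcal K$ only in the relative interiors of facets, each generated by $k$ points. If $(\alpha,u)$ is the inner normal of such a facet, with $|u|=1$, the point enters when $\alpha<0$ and leaves when $\alpha>0$. The left side of (2.1) is therefore the expected sum of $-\operatorname{sgn}\alpha$ over the crossings. There are at most two crossings, so all integrals below converge absolutely.

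Fix $k$ shared points, numbered $1,\ldots,k$, with sign sum $U$. A crossing of their cone means that

$$V_0=-\sum_{l=1}^k\lambda_lV_l,\qquad \lambda_l>0,\qquad t=-\sum_{l=1}^k\sigma_l\lambda_l\in(-1,1).$$

For now set $\lambda_0=1$. Write $V_l=-\sigma_l\alpha u+V_l^\perp$, and let $J$ be the determinant with rows $(\sigma_l,V_l^\perp)$, $1\le l\le k$.

Replacing $V_0$ by $(\lambda_1,\ldots,\lambda_k)$ has Jacobian $|\alpha J|$. The points $\sigma_lV_l$ lie on the hyperplane $u'z=-\alpha$. By the affine Blaschke–Petkantschin formula (Schneider and Weil 2008, Theorem 7.2.7), integration over $V_1,\ldots,V_k$, summed over the two orientations, becomes integration against $|J|\,du\,d\alpha\prod dV_l^\perp$, with $\alpha\in\mathbb R$. Including the sign of the crossing, we obtain the factor $-\alpha J^2$.

The components along $u$ contribute the density

$$\varphi(m+t\alpha)\prod_{l=1}^k\varphi(m+\sigma_l\alpha)=(2\pi)^{-K/2}e^{-Km^2/2-(k+t^2)\alpha^2/2-m\alpha(U+t)} .$$

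The other $N$ shared points have sign sum $-(D+U)$. They all lie on the inner side with probability

$$\{\Phi(m+\alpha)\Phi(m-\alpha)\}^{N/2}e^{-\ell(D+U)}.$$

The components orthogonal to $u$ contribute the density of $\sum_{l=0}^k\lambda_lV_l^\perp$ at zero, multiplied by the conditional mean of $J^2$ given that this sum vanishes. The density is

$$(2\pi|\lambda|^2)^{-(k-1)/2}e^{-\omega^2\nu/2}.$$

To find the conditional mean, arrange the $k-1$ coordinates of $V_0^\perp,\ldots,V_k^\perp$ as columns in $\mathbb R^K$. Conditionally, these are independent standard normal vectors in $\lambda^\perp$, except that one is shifted by the projection of $\omega\mathbf 1$. The column $\bar\sigma=(t,\sigma_1,\ldots,\sigma_k)'$ also lies in $\lambda^\perp$. Hence $J^2$ is the Gram determinant of these $k$ columns divided by $|\lambda|^2$. Projecting orthogonally to $\bar\sigma$ shows that its conditional mean is

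$$|\lambda|^{-2}(k+t^2)(k-1)!\,\{1+\omega^2R/(k-1)\}.$$

Here $R=K-\nu-s(U,t)\ge0$ is the squared distance from $\mathbf 1$ to the span of $\lambda$ and $\bar\sigma$.

Radial projection carries the measure $|\lambda|^{-K}d\lambda_1\cdots d\lambda_k$ to a constant multiple of $\nu^{K/2}$ times the uniform measure on the simplex. The number of choices of $k$ points with sign sum $U$ is a constant multiple of $b_k(U)b_N(D+U)$. Multiplying these factors and combining $\alpha$ with $-\alpha$ gives (2.1). ∎

The next result compares the weights attached to different values of $U$. Put $\theta=m\alpha$ and

$$\kappa=\ell+\max(\theta,0),\qquad S(U)=E_U\big[We^{\theta t+\min(\theta,0)U}\big].$$

Reversing all the signs replaces $(U,t)$ by $(-U,-t)$ and leaves $W$ unchanged. Thus

$$Z_\pm=\sum_U b_k(U)\,b_N(D+U)\,e^{\pm(x+\kappa U)}S(\pm U). \tag{2.2}$$

**Theorem 2.2.** Suppose that $k\ge2$ and $\omega^2\le(k-1)/K$. Then

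$$S(U)\le S(-U)\quad (U\ge0),\qquad S(U')\le(1+1/k)\,S(U)\quad(0\le U<U').$$

**Proof.** Let $F\ge0$ be nondecreasing, let $U\ge0$, and let $I$ be a bounded interval with midpoint $a\ge0$. We first show that

$$E_{U+2}[F(\nu);\,t\in I]\le E_U[F(\nu);\,t\in I], \tag{2.3}$$

$$E_U[F(\nu);\,t\in I]\le E_U[F(\nu);\,-t\in I]. \tag{2.4}$$

For (2.3), let the two sign vectors differ only in $\sigma_1$. Among the other signs, pair each minus with a plus. Condition on $\lambda_0$, $\lambda_1$, the sum within each pair, and the unpaired coordinates. Denote the sum of the unpaired coordinates by $e\ge0$.

The differences within pairs are then uniform on a centered box, and $F(\nu)$ is a nonincreasing function of their Euclidean norm. Their weighted density is therefore symmetric and has convex upper level sets. By Anderson (1955), the mass that such a density gives to a symmetric slab does not increase as the slab is moved away from the origin.

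The event $t\in I$ confines the sum of the differences to an interval of fixed length. Its center is at distance $|\lambda_0a+e+\lambda_1|$ from zero under $E_{U+2}$, and at distance $|\lambda_0a+e-\lambda_1|$ under $E_U$. This proves (2.3). For (2.4), form pairs among all $k$ signs and compare the distances $|\lambda_0a+e|$ and $|\lambda_0a-e|$. Both comparisons also hold when there are no pairs.

Each $F_s$ is nondecreasing on $[1,K]$, since its logarithmic derivative is at least

$$\frac12-\frac{\omega^2}2-\frac{\omega^2}{k-1}\ge0 .$$

Also, $F_s$ is nonincreasing in $s$. For $1\le U\le k$, the function $s(U,t)$ is nondecreasing in $t\in[-1,1]$.

Suppose that $\theta\ge0$. For $U\ge1$, we have $F_{s(U,t)}\le F_{s(U,0)}$ when $t>0$, and the reverse inequality when $t<0$. Apply (2.4), with $F=F_{s(U,0)}$, to intervals in $(0,1)$. It follows that $E_U[W\sinh\theta t]\le0$, which is the first assertion.

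For $0\le U<U'$ and $t,t'\in[-1,1]$, we have

$$s(U,t)\le (U+1)^2/K\le s(U',t').$$

Take $F=F_{(U+1)^2/K}$. The upper level sets of $\chi(t)=e^{\theta t-t^2\alpha^2/2}1\{|t|<1\}$ are intervals with nonnegative midpoints. Repeated use of (2.3) gives

$$S(U')\le K\,E_{U'}[F\chi]\le K\,E_U[F\chi]\le (K/k)\,S(U).$$

Suppose now that $\theta<0$. The first assertion holds because $U+t>0$ for $U\ge1$. The preceding argument with $\theta$ replaced by zero gives $E_{U'}W\le(K/k)E_UW$. Since $U+t\le U+1\le U'+t'$,

$$S(U')\le e^{\theta(U+1)}E_{U'}W\le (K/k)\,e^{\theta(U+1)}E_UW\le(K/k)\,S(U).\qquad ∎$$

We also need an inequality for binomial weights.

**Theorem 2.3.** Let $Q\ge2$, $j\ge1$ and $N\ge(Q-1)j$ be integers. If $D>0$, $\ell_1>0$ and $0\le\kappa\le Q\ell_1$, then

$$\sum_U b_j(U)\,b_N(D+U)\sinh(\ell_1D+\kappa U)\ge0 .$$

**Proof.** Twice the sum equals $c(D)-c(-D)$, where $c(v)$ is the coefficient of $z^v$ in

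$$(e^{\ell_1}z+e^{-\ell_1}z^{-1})^N\,(e^{\ell_1-\kappa}z+e^{\kappa-\ell_1}z^{-1})^j .$$

Any product of these factors has unimodal coefficients on a lattice of span 2, by Newton's inequalities. Say that a sequence *leans right* if $c(v)\ge c(-v)$ for $v\ge0$.

A nonnegative unimodal sequence that leans right is a mixture of indicators of lattice intervals with nonnegative midpoints. The convolution of two such indicators is symmetric and unimodal about a nonnegative center, so it leans right. Leaning right is therefore preserved when products of our factors are multiplied together.

Each factor of the first kind leans right. Group each factor of the second kind with $Q-1$ factors of the first kind. The group has coefficients

$$b_Q(v)\,e^{\ell_1v}\{\cosh\kappa-(v/Q)\sinh\kappa\}.$$

These lean right, because $(v/Q)\tanh\kappa\le\tanh(v\kappa/Q)\le\tanh(v\ell_1)$ for $0\le v\le Q$. ∎

## 3 MAXIMIZATION OF THE PROBABILITY OF EXISTENCE

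### 3.1 Optimality of Equal Sample Sizes

**Theorem 3.1.** The strict inequalities (1.1) hold under each of the following conditions:

(a) $n>Bk(k+1)$;

(b) $\Delta^2\le 4(k-1)/(k+1)$ and $n\ge(\lfloor B\rfloor+1)k^*$;

(c) $n\ge\lceil3B\rceil k^*$.

In particular, they hold whenever $\Delta\le1$ and $n\ge2k^*$.

**Proof.** We show that the inner integral in (2.1) is positive for each $\alpha>0$.

The function $r=\varphi/\Phi$ is convex and satisfies $-1<r'<0$ (Sampford 1953). Therefore

$$\ell=\frac12\int_{-\alpha}^{\alpha}r(m+z)\,dz\ge\alpha r(m)\ge\alpha r(h),\qquad\text{so that}\qquad m\alpha\le(B-1)\ell . \tag{3.1}$$

For $U\ge0$ put $b^\pm=b_N(D\pm U)$, so that $b^+\le b^-$. Combining the terms $U$ and $-U$ gives

$$Z_+-Z_-=2\sum_{U\ge0}{}'\,b_k(U)E_U[WT],\qquad T=b^+\sinh(x+y)+b^-\sinh(x-y).$$

The prime means that the term $U=0$, if present, is halved. Terms with $b^-=0$ vanish. For the others, let $\rho=(b^--b^+)/(b^-+b^+)$. Then

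$$T=(b^++b^-)\cosh x\cosh y\,(\tanh x-\rho\tanh y). \tag{3.2}$$

Since $\rho\tanh y\le\tanh(\rho y)$ for $y\ge0$, we have $T>0$ whenever $\rho y<x$.

If $b^+>0$, then

$$\frac{b^-}{b^+}=\prod_v\frac{N+1+v}{N+1-v},\qquad v=|D-U|+1,\ |D-U|+3,\ \ldots,\ D+U-1 .$$

These values of $v$ sum to $DU$. If $b^+=0<b^-$, then $\rho=1$ and one of the values is $N+1$. The product formula and the subadditivity of $\tanh$ on $[0,\infty)$ show that

$$\rho\ \text{is nondecreasing in } U,\qquad \rho\le \frac{DU}{n-k}. \tag{3.3}$$

For $U\ge1$, (3.1) gives $y\le\ell\{B(U+1)-1\}$. For $U=0$ we have $\rho=0$. In both cases,

$$\rho y\le\frac{k(BK-1)}{n-k}\,x . \tag{3.4}$$

*Part (a).* The coefficient of $x$ in (3.4) is less than 1. Hence every $T$ with $b^->0$ is positive.

*Part (b).* We prove a stronger assertion, which is also needed for (c). Suppose that $k\ge2$, that $Q>B$ is an integer, and that $n\ge Qk^*$. With $\eta=1-B/Q$, we claim that

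$$Z_+\ge e^{2\eta x}Z_-\qquad\text{whenever }\ \omega^2\le(k-1)/K. \tag{3.5}$$

Put $\ell_1=(1-\eta)\ell$ and $x_1=\ell_1D$. By (3.1), $\kappa\le B\ell=Q\ell_1$.

Expand $e^{-\eta x}Z_+-e^{\eta x}Z_-$ by (2.2). For $U>0$, the coefficient of $S(-U)$ is

$$b_k(U)e^{-\kappa U}(b^-e^{x_1}-b^+e^{-x_1})\ge0.$$

By Theorem 2.2, replacing $S(-U)$ by $S(U)$ gives the lower bound

$$e^{-\eta x}Z_+-e^{\eta x}Z_-\ge2\sum_{U\ge0}{}'\,b_k(U)S(U)T_1(U), \tag{3.6}$$

where $T_1(U)$ is $T$ evaluated at $(x,y)=(x_1,\kappa U)$.

If $T_1(U)\ge0$ for all $U\le k$, then (3.5) follows. Otherwise let $U_*\le k$ be the first value at which $T_1<0$. By (3.2) and (3.3), $T_1(U)\le0$ for all $U\ge U_*$. Moreover $\rho\kappa U_*>x_1$. With $c=\lceil\sqrt k\rceil\ge2$, this gives

$$U_*^2>\frac{n-k}{Q}\ge\frac k2+2c\ge\frac{c^2+2c+2}2 .$$

It follows that $U_*-1\ge(c+1)/2$. This is immediate for $c\ge4$, and for $c=2,3$ it follows from $U_*\ge3$.

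When $U$ passes from $v-1\ge0$ to $v+1\le k$, the logarithm of $b_k(U)/b_{k^*}(U)$ decreases by

$$2\operatorname{artanh}\frac vK-2\operatorname{artanh}\frac v{k^*+1}\ \ge\ \frac{4cv}{K(k^*+1)}\ \ge\ \frac{4cv}{K(c+1)^2}.$$

At $v=U_*-1$ the decrease is at least $4/(3K)$, which exceeds $\log(1+1/k)$ for $k\ge2$.

Let $f(U)=b_k(U)S(U)/b_{k^*}(U)$, with $f(U)=0$ for $k<U\le k^*$. The preceding estimate and Theorem 2.2 give $f(U)\ge f(U')$ whenever $0\le U<U_*\le U'$. Thus, with $f_*=\max_{U'\ge U_*}f(U')$,

$$\sum_{U\ge0}{}'\,f(U)\,b_{k^*}(U)T_1(U)\ \ge\ f_*\sum_{U\ge0}{}'\,b_{k^*}(U)T_1(U).$$

The last sum is nonnegative by Theorem 2.3, because $N\ge(Q-1)k^*$. Together with (3.6), this proves (3.5).

Under condition (b), $k\ge2$ and every direction has $\omega^2\le h^2\le(k-1)/K$. Taking $Q=\lfloor B\rfloor+1$ gives $Z_+>Z_-$ in every direction.

*Part (c).* For $k\le5$ we have $3k^*>k(k+1)$, so (a) applies. Let $k\ge6$ and $Q=\lceil3B\rceil$, so that $\eta\ge2/3$. Put $s_0=(k-1)/K$. If $h^2\le s_0$, then (3.5) completes the proof. Otherwise put

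$$m_0=\sqrt{h^2-s_0},\qquad m_1=\sqrt{h^2-s_0/2}.$$

We show that the directions with $m\ge m_0$ compensate for any negative contribution from $|m|<m_0$.

Let $T^-=\max(-T,0)$ and

$$L(m)=2A\sum_{U\ge0}{}'\,b_k(U)E_U[WT^-].$$

Then $A(Z_+-Z_-)\ge-L(m)$ in every direction. Since $n-k\ge2BK$, (3.4) gives $\rho y\le kx/2$. Consequently

$$\frac{T^-}{b^+\cosh(x+y)+b^-\cosh(x-y)}=\frac{(\rho\tanh y-\tanh x)_+}{1-\rho\tanh y\tanh x}\le\min(1,kx/2).$$

It follows that $L(m)\le \min(1,kx/2)\,A(Z_++Z_-)$. By concavity,

$$\tanh(\eta x)\ge\tanh\{4/(3k)\}\min(1,kx/2)\ge k^{-1}\min(1,kx/2).$$

Inequality (3.5) says that $Z_+-Z_-\ge\tanh(\eta x)(Z_++Z_-)$. Hence

$$A(Z_+-Z_-)\ge L(m)/k\qquad(m\ge m_0). \tag{3.7}$$

Next, for fixed $\alpha$, $U$ and $\lambda$ with $|t|<1$, the quantity $T^-$ is nondecreasing in $m$. It vanishes for $U=0$, so let $U\ge1$ and put $w=y-x$. Since $-\alpha<\partial\ell/\partial m<0$, the variable $x$ decreases with $m$. Since $D\ge1$,

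$$\partial w/\partial m\ge\alpha\{U+t-(U-D)_+\}\ge0 .$$

Now $-T=b^-\sinh w-b^+\sinh(w+2x)$ is nonincreasing in $x$. Where it is positive, we have $w>0$ and $\coth w>\coth(w+2x)$, so it is increasing in $w$. This proves the monotonicity of $T^-$.

The weight $W$ is even in $m$, and $W/\omega^2$ is nondecreasing on $[0,h)$. The ratio $\Phi(m+\alpha)\Phi(m-\alpha)/\Phi(m)^2$ is nondecreasing because $r$ is convex. Therefore $L(-m)\le L(m)$ for $m\ge0$. Furthermore, $\omega^{k-3}L(m)/g(m)$ is nondecreasing on $[0,h)$, where

$$g(m)=\omega^{k-1}e^{-Km^2/2}\Phi(m)^N .$$

Let $\Lambda=\log\{g(m_1)/g(m_0)\}$. Because $N\ge3(B-1)k^*$,

$$N\log\frac{\Phi(m_1)}{\Phi(m_0)}\ge Nr(h)\frac{m_1^2-m_0^2}{2h}\ge\frac{3k^*s_0}4 .$$

Using $k^*-K\ge5$ and $s_0\ge5/7$, we obtain

$$\Lambda\ge\frac{k-1}4(2-2\log2)+\frac34s_0(k^*-K)\ge0.15(k-1)+\frac{75}{28}.$$

Thus $e^\Lambda\ge14\{1+0.15(k-1)\}\ge2k+1$.

The function $g$ is log-concave. Comparing it with the exponential function that agrees with it at $m_0$ and $m_1$ gives

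$$\int_0^{m_0}g\le\frac1{e^\Lambda-1}\int_{m_0}^{m_1}g\le\frac1{2k}\int_{m_0}^{m_1}g .$$

The two monotonicity properties of $L$ now yield

$$\int_{-m_0}^{m_0}L(m)\,\omega^{k-3}dm\le\frac1k\int_{m_0}^hL(m)\,\omega^{k-3}dm .$$

Surface measure on the sphere gives $m$ a density proportional to $\omega^{k-3}$. By (3.7), the directions with $m>-m_0$ therefore make a nonnegative total contribution to (2.1). The directions with $m\le-m_0$ make a positive contribution by (3.5). This proves (c).

Finally, $B<2$ when $\Delta\le1$. The last assertion of the theorem follows from (b) for $k\ge2$ and from (a) for $k=1$. ∎

### 3.2 The Sample Size Needed for Existence

We now compare these bounds with the sample size at which estimation first becomes feasible. For independent $G\sim N(0,1)$ and $\xi\sim N(h,1)$, let

$$\tau=\inf_{\beta\in\mathbb R}E(G-\beta\xi)_+^2 .$$

The next result follows by the method of Candès and Sur (2020).

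**Theorem 3.2.** Every allocation satisfies $P(n_1,n_0)\le2n\tau/k$. For fixed $\Delta$ and $\varepsilon>0$, the maximum of $P$ over allocations tends to zero if $k\to\infty$ with $n\le(1-\varepsilon)k/\tau$. Moreover, $\tau<1/2$, and $B\tau$ is bounded over $\Delta>0$.

**Proof.** We may assume $n\ge k+2$, since otherwise $P=0$. Condition on the first coordinates $\xi_1,\ldots,\xi_n$ of the $V$'s. Existence requires the cone $\mathcal C=\{\lambda\ge0:\sum\lambda_l\xi_l=0\}$ to meet a uniformly distributed subspace of codimension $k-1$ nontrivially.

Let $v_j$ be the conic intrinsic volumes of $\mathcal C$, and let $d=\sum jv_j$. We use three facts from Amelunxen et al. (2014):

- The probability of a nontrivial intersection is $2(v_k+v_{k+2}+\cdots)$, which is at most $2d/k$.
- This probability is at most $\zeta$ if $d\le k-1-\sqrt{8n\log(4/\zeta)}$.
- The number $d$ is the mean squared distance from a standard normal vector to the polar cone of $\mathcal C$.

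The polar cone contains the negative orthant and every multiple of $(\xi_1,\ldots,\xi_n)$. Hence $d\le\sum_lE\{(G-\beta\xi_l)_+^2\mid\xi_l\}$ for every $\beta$. Taking expectations gives the first assertion, and the law of large numbers gives the second.

The function minimized in the definition of $\tau$ equals $1/2$ at $\beta=0$ and has a negative derivative there. Thus $\tau<1/2$. For $h^2>2$, take $\beta=\sqrt{h^2/2-1}$ and use $E(G-z)_+^2\le2\varphi(z)/z^3$. This gives

$$\tau\le e\,\varphi(h)\,h^2(h^2-2)^{-3/2}.$$

Hence $\limsup_{\Delta\to\infty}B\tau\le e$, and $B\tau$ is bounded. ∎

**Corollary 3.1.**

(i) There is an absolute constant $C$ with the following property. For any $k$ and $\Delta$, if some design of total size $n'$ has $P\ge1/2$, then (1.1) holds for all $n\ge Cn'$.

(ii) Fix $0<\Delta\le1$ and $\varepsilon>0$. Among the pairs $(n,k)$ for which some allocation has $P\ge\varepsilon$, (1.1) fails for at most finitely many.

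**Proof.** In (i), $n'\ge k/(4\tau)$, whereas $\lceil3B\rceil k^*\le12Bk$. Take $C=48\sup B\tau$. In (ii), $1/\tau>2$, so $P\ge\varepsilon$ forces $n\ge2k^*$ for all large $k$. Each remaining $k$ has only finitely many $n<2k^*$. ∎

### 3.3 Optimality of Unequal Sample Sizes

The model treats the two populations symmetrically. Nevertheless, (1.1) fails without a restriction on $n$, $k$ and $\Delta$.

**Theorem 3.3.** Fix $0<p<1/2$. Let $n=k+2$ and $\Delta^2=\gamma n$, where $\gamma=2(1-2p)^2/(1-p)$. If $n_1\le n_0$ is an optimal allocation, then $n_1/n\to p$ as $k\to\infty$.

**Proof.** The $k$ centered columns of the data matrix lie in $\mathbf 1^\perp\subset\mathbb R^n$, a space of dimension $k+1$. Let $z$ be a unit vector in that space orthogonal to all of them, with its sign chosen at random. As in White (2025), the convex hulls intersect exactly when the signs of $z$ or $-z$ agree with the label vector $\sigma$.

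When $\Delta=0$, the vector $z$ is uniform. Given $z$, the first column $v$ has density proportional to $|v|e^{-|v|^2/2}$ on $\{\mathbf 1,z\}^\perp$. Averaging the normal likelihood ratio shows that, for general $\Delta$, the density of $z$ relative to the uniform law is

$$e^{-h^2(\sigma'z)^2/2}\;\frac{E|G_k+h\sigma_\perp|}{E|G_k|}.$$

Here $G_k$ is standard normal on $\{\mathbf 1,z\}^\perp$, and $\sigma_\perp$ is the projection of $\sigma$ onto that space. The last factor lies between 1 and $1+2h\sqrt n$.

For $n_1\ge1$, write $z=(Y,-Y')/\sqrt q$, where $Y$ and $Y'$ belong to the unit simplices with $n_1$ and $n_0$ vertices, and $q=|Y|^2+|Y'|^2$. Surface measure becomes $\sqrt n\,q^{-(n-1)/2}dY\,dY'$, and $\sigma'z=2/\sqrt q$. Consequently, uniformly in $n_1$,

$$P(n_1,n_0)=c_n\,e^{o(n)}\binom n{n_1}Ee^{-n\psi(q)},\qquad \psi(q)=\frac12\log q+\frac\gamma{2q}.$$

In this expectation $Y$ and $Y'$ are independent and uniform, and $c_n$ does not depend on the allocation.

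Large values of $|Y|$ arise through localization on very few coordinates, a phenomenon studied by Chatterjee (2017). An elementary bound suffices here. If the $j$ largest coordinates of $Y$ sum to less than $a$, then $|Y|<a+j^{-1/2}$. The sum of $j$ specified coordinates has a beta distribution, so a union bound gives

$$\Pr(|Y|\ge a+j^{-1/2})\le j\,n^{2j}(1-a)^{(n_1-j)_+}.$$

The corresponding bound holds for $Y'$.

Suppose that $n_1/n\to\pi$. Partition the range of $(|Y|,|Y'|)$ into small squares. Let $n\to\infty$, then let $j\to\infty$ and the mesh tend to zero. We obtain

$$\limsup n^{-1}\log(P/c_n)\le\max_{0\le a,a'\le1}\Psi(\pi,a,a'),$$

where

$$\Psi(\pi,a,a')=\pi\log\frac{1-a}{\pi}+(1-\pi)\log\frac{1-a'}{1-\pi}-\psi(a^2+a'^2).$$

Terms with coefficient zero are read as zero, and $\psi(0)=\infty$.

For $0<\pi,a<1$, the lower limit of $n^{-1}\log(P/c_n)$ is at least $\Psi(\pi,a,0)$. Indeed, the first coordinate of $Y$ lies in $[a,a+1/n]$ with probability $(1-a)^{n_1}e^{o(n)}$. Given this event, $q\to a^2$ in probability.

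It remains to maximize $\Psi$. For $(a,a')\ne(1,1)$, the unique best value of $\pi$ is $(1-a)/(2-a-a')$, and the resulting value is

$$\log(2-a-a')-\psi(a^2+a'^2).$$

Take $a\ge a'$, which corresponds to $\pi\le1/2$. For fixed $a^2+a'^2$, the maximum requires $a'=0$ or $a=1$. On the edge $a=1$, the function is strictly decreasing in $a'$, because $\gamma<2$. On the edge $a'=0$, its derivative is

$$a^{-3}\Big\{\gamma-\frac{2a^2}{2-a}\Big\}.$$

The unique maximum is therefore at $a=(1-2p)/(1-p)$, $a'=0$, and there $\pi=p$. Comparing the upper and lower bounds shows that $p$ is the only possible limit point of the optimal proportions. ∎

## 4 NUMERICAL COMPUTATIONS

Table 1 evaluates the smallest of the three bounds in Theorem 3.1. For each entry, (1.1) holds at that total sample size and at every larger one. The entries are sufficient sizes and are not claimed to be the smallest possible.

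**Table 1. Total sample sizes from which balance is guaranteed to be optimal**

| $\Delta$ | $B$ | $k=2$ | $k=5$ | $k=10$ | $k=25$ | $k=100$ |
|---|---|---|---|---|---|---|
| 1.0 | 1.98 | 12 | 22 | 36 | 70 | 240 |
| 1.5 | 2.93 | 18 | 33 | 54 | 105 | 360 |
| 2.0 | 4.48 | 27 | 135 | 252 | 490 | 1680 |
| 3.0 | 11.81 | 71 | 355 | 648 | 1260 | 4320 |

## 5 CONCLUSIONS

Under the conditions of Theorem 3.1, the most nearly equal sample sizes exactly maximize the probability that the logistic regression estimator exists. All other designs are strictly ordered by their imbalance. Unlike the error regret of Kao and McCabe (1990), this criterion does not involve the prior probabilities or the misclassification costs. Since $B$ increases with $\Delta$, an upper bound on $\Delta$ is all that is needed to apply the result at the design stage.

The results concern the existence of the estimator, and do not compare its accuracy when it exists. For fixed $\Delta\le1$ they cover, with finitely many exceptions, every case in which the probability of existence can reach a given positive level. For larger $\Delta$ they leave open a range of sample sizes, of bounded ratio, between the point where existence becomes likely and the bound of Theorem 3.1. The counterexamples of Theorem 3.3 lie far below that range.

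## REFERENCES

Albert, A. and Anderson, J.A. (1984), "On the Existence of Maximum Likelihood Estimates in Logistic Regression Models," *Biometrika*, **71**, 1–10.

Amelunxen, D., Lotz, M., McCoy, M.B. and Tropp, J.A. (2014), "Living on the Edge: Phase Transitions in Convex Programs with Random Data," *Information and Inference*, **3**, 224–294.

Anderson, J.A. (1972), "Separate Sample Logistic Discrimination," *Biometrika*, **59**, 19–35.

Anderson, T.W. (1955), "The Integral of a Symmetric Unimodal Function over a Symmetric Convex Set and Some Probability Inequalities," *Proceedings of the American Mathematical Society*, **6**, 170–176.

Candès, E.J. and Sur, P. (2020), "The Phase Transition for the Existence of the Maximum Likelihood Estimate in High-Dimensional Logistic Regression," *Annals of Statistics*, **48**, 27–42.

Chan, S.H., Kalai, G., Narayanan, B., Ter-Saakov, N. and White, M. (2025), "Unimodality for Radon Partitions of Random Vectors," arXiv:2507.01353.

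Chardon, H., Lerasle, M. and Mourtada, J. (2024), "Finite-Sample Performance of the Maximum Likelihood Estimator in Logistic Regression," arXiv:2411.02137.

Chatterjee, S. (2017), "A Note about the Uniform Distribution on the Intersection of a Simplex and a Sphere," *Journal of Topology and Analysis*, **9**, 717–738.

Cover, T.M. (1965), "Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition," *IEEE Transactions on Electronic Computers*, **EC-14**, 326–334.

Deng, Z., Kammoun, A. and Thrampoulidis, C. (2022), "A Model of Double Descent for High-Dimensional Binary Linear Classification," *Information and Inference*, **11**, 435–495.

Kao, T.C. and McCabe, G.P. (1990), "Optimal Sample Allocation for Normal Discrimination and Logistic Regression under Stratified Sampling," Technical Report 86–28 (revised), Department of Statistics, Purdue University.

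Kuchelmeister, F. (2024), "On the Probability of Linear Separability through Intrinsic Volumes," arXiv:2404.12889.

Sampford, M.R. (1953), "Some Inequalities on Mill's Ratio and Related Functions," *Annals of Mathematical Statistics*, **24**, 130–132.

Schneider, R. and Weil, W. (2008), *Stochastic and Integral Geometry*, Berlin: Springer.

Silvapulle, M.J. (1981), "On the Existence of Maximum Likelihood Estimators for the Binomial Response Models," *Journal of the Royal Statistical Society, Series B*, **43**, 310–313.

White, M.J. (2025), "Radon Partitions of Random Gaussian Polytopes," arXiv:2507.05449.
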